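# BEHAVIORAL PORTFOLIO SELECTION WITHOUT COMMITMENT: RUIN, NONPARTICIPATION, AND INSTABILITY ALONG A SEQUENCE OF MODELS

Claude

*Autonomous unpublished manuscript*

We study investors who cannot commit to a plan, in the Black–Scholes model with a positive risk premium and in its symmetric binomial approximations. Wealth is nonnegative and the time between decisions tends to zero. A naive investor with continuous, monotone, law-invariant preferences is ruined in the limit if she prefers some fair lottery to every positive sure wealth. In trees, we require either two steps between decisions or smooth rank-dependent preferences with concave utility. For the latter preferences, the optimal initial stock holdings in trees converge to an explicit interval, which need not be a point. Finally, we consider power utility in the Black–Scholes model, under a growth condition on the probability distortion. In every scale-invariant equilibrium, a sophisticated investor with a nonconcave distortion asymptotically stays out of the market until her last decision. In this setting, expected utility is the only case that escapes both ruin and nonparticipation.

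KEY WORDS: portfolio selection, probability distortion, time inconsistency, stability, binomial approximation, behavioral finance.

## 1. INTRODUCTION

Optimal payoffs for behavioral preferences in complete markets are well understood; see Jin and Zhou (2008), Carlier and Dana (2011), He and Zhou (2011), Xia and Zhou (2016), and Xu (2016). Reichlin (2016) asks whether these predictions survive a perturbation of the model. Under suitable assumptions, he proves convergence of the values and, along subsequences, of the laws of the optimal payoffs. His applications include binomial approximation and misspecification of the drift.

These results concern the plan made at time zero. Under probability distortion, the investor later wants to abandon that plan. Following Strotz (1955), a *naive* investor solves the problem again at each decision date. A *sophisticated* investor optimizes while taking her later decisions as given. To know whether behavioral predictions are stable, one must also know what these investors do.

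The closest results concern stopping problems. Barberis (2012) and He et al. (2019) study casino gambling. Ebert and Strack (2015) show that a naive prospect theory agent who likes small skewed gambles never stops a diffusion. Henderson, Hobson, and Tse (2017) show that randomization can overturn this conclusion. Ebert and Strack (2018) obtain a never-starting result for sophisticated agents.

In portfolio selection, Chen and Zhou (2022) construct naive mean-variance policies by letting the time between decisions vanish, and we use their formulation. Hu, Jin, and Zhou (2021) and Wei, Xia, and Zhao (2024) study rank-dependent equilibria defined directly in continuous time by spike variations. We take limits of backward-induction equilibria, in the spirit of Pollak (1968).

We prove three main results. The market is the Black–Scholes model with a positive risk premium or a symmetric binomial approximation. Wealth is nonnegative, and there is no other limit on leverage.

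1. **Ruin (Theorem 2.5).** Suppose that preferences are continuous, monotone and law-invariant, and that some fair lottery is preferred to each positive sure wealth. Then naive terminal wealth tends to zero in probability. In trees, decisions must be at least two steps apart, unless the preferences are as in item 2. The horizon is finite, the market is favorable, and in the Black–Scholes model the investor can buy any affordable distribution.

2. **Instability of strategies (Theorems 2.6 and 2.7).** For concave expected utility, He (1991) proves convergence of optimal portfolios from discrete to continuous time. This fails for smooth rank-dependent preferences with concave utility. The optimal initial holdings fill an explicit interval. At short horizons, it runs from one half to three halves of the Black–Scholes holding. For power utility, we deduce exact polynomial rates of ruin.

3. **Nonparticipation (Theorem 2.8).** Consider power utility, the Black–Scholes model, and any nonconcave distortion satisfying the growth condition below. In every scale-invariant equilibrium, the sophisticated investor's wealth is asymptotically constant until her last decision. She then buys a lottery that is fair in the limit. Her limiting terminal law does not depend on the risk premium.

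The paper is organized as follows. Section 2 gives the models and the main results, and Section 3 gives applications. Sections 4–6 contain the proofs.

## 2. PROBLEM FORMULATION AND MAIN RESULTS

We write $\Phi$ for the standard normal distribution function, $\Rightarrow$ for weak convergence, and $E$ for expectation under $P$. Positive constants $c,C$ may change from line to line. They never depend on the number of steps or on the decision dates.

### 2.1. Sequence of Models and Decision Problems

Fix $T,\theta,\sigma>0$ and an initial wealth $x_0>0$. The interest rate is zero. We consider two kinds of complete market, with pricing measure $Q$.

- In the *Black–Scholes model*, $dS_t/S_t=\sigma(\theta\,dt+dW_t)$, and the filtration is generated by the Brownian motion $W$.
- In the *tree* with $n$ steps, the stock returns are $\sigma(\theta T/n+\sqrt{T/n}\,\epsilon_i)$, with independent signs $\epsilon_i$ that are symmetric under $P$. Under $Q$, an up move has probability $q=(1-\theta\sqrt{T/n})/2$. We take $n$ so large that $q\ge1/4$ and prices are positive.

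At time $t$, the later increments form the *remaining market*. It has horizon $\tau=T-t$ and $m=n\tau/T$ steps, with $m=\infty$ in the Black–Scholes case. Let $\xi$ be the sum of its driving increments, standardized under $P$. Its pricing density $\varphi$ is a strictly decreasing function of $\xi$. Direct computation gives

$$|E[\varphi^a]-1|\le C_a\tau,\qquad a\in\mathbb R. \tag{2.1}$$

In particular, $E[(\varphi-1)^2]\le C\tau$. Hölder's inequality gives

$$E[f^p]\le C_pE_Q[f]^p,\qquad f\ge0,\ 0<p<1. \tag{2.2}$$

Hence convergence in probability along a sequence of models means the same under $P$ and $Q$.

An investor with current wealth $x>0$ assigns the value $V(x,f)$ to a final position $f\ge0$. This value depends on $f$ only through its conditional $P$-law.

**ASSUMPTION 2.1.** There is $\beta\in(0,1)$ such that $V$ is real-valued on positions with a finite $\beta$th moment, and the following hold.

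(i) If $x_j\to x>0$, $f_j\Rightarrow f$ and $\sup_jE[f_j^\beta]<\infty$, then $V(x_j,f_j)\to V(x,f)$.

(ii) $V(x,f+c)>V(x,f)$ for every constant $c>0$.

An *optimal plan* at wealth $x$ maximizes $V(x,f)$ in the remaining market subject to $f\ge0$ and $E_Q[f]\le x$. At wealth zero, the plan is zero. A *fair lottery* at $x$ is a law on $[0,\infty)$ with mean at most $x$. Set

$$\mathcal N:=\{0\}\cup\{x>0:\text{no fair lottery at }x\text{ is strictly preferred to the constant }x\}.$$

Rescaling lotteries and using (i) shows that $\mathcal N$ is closed.

Some results concern rank-dependent expected utility (RDEU).

**ASSUMPTION 2.2.** We have

$$V(x,f)=V(f)=\int_0^\infty w(P[f>z])\,dU(z).$$

Here $w$ is an increasing homeomorphism of $[0,1]$. The function $U$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $U(0)=0$, $U'>0>U''$ and $U'(0+)=\infty$. Moreover,

$$U(z)\le C(1+z^\gamma),\qquad w(p)\le Cp^\alpha,\qquad 0<\gamma<\alpha\le1. \tag{2.3}$$

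We call these preferences *smooth* if also $w\in C^2(0,1)$ and $w'>0$. We speak of *power utility* if $U(z)=z^\gamma$.

Condition (2.3) is the growth condition of Reichlin (2016). Assumption 2.2 implies Assumption 2.1; see Section 3.1.

The decision dates $0=t_0<t_1<\cdots$ are deterministic. In a tree, they lie on the grid. They end with $t_K=T$, or, in the Black–Scholes model, they may increase to $T$. Put $\Delta_k=t_{k+1}-t_k$ and $\tau_k=T-t_k$. The *mesh* is $\sup_k\Delta_k$. Trading continues between decision dates.

**DEFINITION 2.3.** A *naive* investor starts with $X_0=x_0$. At $t_k$, she measurably selects an optimal plan $f_k$ for her wealth $X_k$ and replicates it until $t_{k+1}$. Thus $X_{k+1}=E_Q[f_k\mid\mathcal F_{t_{k+1}}]$. Her terminal wealth $X_T$ is $X_K$, or the almost sure limit of the $X_k$.

**DEFINITION 2.4.** Consider power utility in the Black–Scholes model with finitely many dates. A *return* for period $k$ is a function $R\ge0$ of the Brownian increments on $[t_k,t_{k+1}]$ with $E_Q[R]\le1$. A *scale-invariant equilibrium* is a family of returns $(R_k)$ such that $R_k$ maximizes $V(RY_{k+1})$ over all returns $R$ for period $k$, where

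$$Y_k:=R_kR_{k+1}\cdots R_{K-1},\qquad Y_K:=1.$$

Since $V$ is homogeneous, these are the subgame-perfect equilibria in which the chosen returns do not depend on wealth or history. Deviations are unrestricted.

### 2.2. Main Results

**THEOREM 2.5.** *Let Assumption 2.1 hold. In trees, suppose either that each period has at least two steps or that the preferences are smooth RDEU. Every naive wealth process has the following properties.*

*(a) For each compact $B\subset(0,\infty)\setminus\mathcal N$, there is $C_B<\infty$, independent of the model, the dates and the selected plans, such that*

$$E_Q\Big[\sum_k\frac{\Delta_k}{\tau_k}1_{\{X_k\in B\}}\Big]\le C_B. \tag{2.4}$$

*(b) If $\mathcal N=\{0\}$, then $X_T\to0$ in probability along every sequence of models and decision dates whose mesh tends to zero.*

*(c) In the Black–Scholes model with infinitely many dates $t_k\uparrow T$, we have $X_T\in\mathcal N$ almost surely.*

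To state the next result, let Assumption 2.2 hold and put $I(y)=(U')^{-1}(e^{-y})$. For $b\ge0$, define

$$r(s)=\Phi(\Phi^{-1}(s)-b),\qquad H(s)=\Phi'(\Phi^{-1}(s)-b),\qquad\psi=w\circ r^{-1}.$$

Let $\hat\psi$ be the concave envelope of $\psi$, and set

$$\ell(s)=\log\hat\psi'(r(s)),\qquad G(s)=I(\ell(s)+\nu),\qquad\int_0^1G\,dr=x. \tag{2.5}$$

The last equation determines $\nu$. The optimal Black–Scholes plan for $b=\theta\sqrt\tau$ is $G(\Phi(-\xi))$. For $b=0$, the function $G$ is the decreasing quantile function of the best fair lottery (Lemma 5.1).

The *exposure* of a plan is $\sigma\sqrt\tau$ times the amount initially invested in the stock to replicate it. Decomposition into digital options shows that the optimal Black–Scholes exposure is

$$\kappa(b,x):=\int_{(0,1)}H(s)\,(-dG(s)).$$

For smooth preferences, let $\Gamma=\{s:\hat\psi(r(s))=w(s)\}$ and define

$$e(s):=1_\Gamma(s)\,\frac{U'(G(s))}{-U''(G(s))}\,\frac{\max\{-w''(s),0\}}{w'(s)},\qquad\rho(b,x):=\int_0^1H(s)e(s)\,ds.$$

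**THEOREM 2.6.** *Let the preferences be smooth RDEU. Consider remaining trees with $m\to\infty$, $\theta\sqrt\tau\to b\ge0$, and wealth tending to $x>0$. The sets of exposures of optimal plans converge in Hausdorff distance to*

$$\big[\kappa(b,x)-\tfrac12\rho(b,x),\ \kappa(b,x)+\tfrac12\rho(b,x)\big].$$

*We have $0\le\rho\le\kappa<\infty$ and $\rho(0,x)=\kappa(0,x)$. If $w$ is convex, then $\rho=0$. If $b>0$ and $w''<0$ near zero, then $\rho>0$.*

Put $\kappa_0=\kappa(0,1)$. This number is positive exactly when $w(p)>p$ for some $p$.

**THEOREM 2.7.** *Let Assumption 2.2 hold with power utility and $\kappa_0>0$. Consider a naive investor with dates $t_k=kT/n$.*

*(a) In the Black–Scholes model, $\log X_T/\log n\to-\kappa_0^2/2$ in probability. For each $t<T$, her wealth at the last date not exceeding $t$ converges in probability to the time-$t$ wealth of the strategy with stock proportion*

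$$\frac{\kappa(\theta\sqrt{T-u},1)}{\sigma\sqrt{T-u}},\qquad0\le u<T.$$

*(b) In the $n$-step tree, suppose also that the preferences are smooth. If she always selects an optimal plan of smallest exposure, then $\log X_T/\log n\to-\kappa_0^2/8$ in probability. With the largest exposure, the limit is $-9\kappa_0^2/8$.*

For power utility, let $Y^*$ be the best fair lottery at wealth one, and put $v^*=V(Y^*)$.

**THEOREM 2.8.** *Let Assumption 2.2 hold with power utility. In the Black–Scholes model, scale-invariant equilibria exist for every finite set of dates. Consider any sequence of them with mesh tending to zero.*

*(a) If $w$ is not concave, then $Y_0\Rightarrow Y^*$ and $V(Y_0)\to v^*$. The supremum of the distance between wealth and $x_0$ over $[0,t_{K-1}]$ tends to zero in probability.*

*(b) If $w$ is concave, then $\liminf V(Y_0)\ge v^*\exp\big(\gamma\theta^2T/(2(1-\gamma))\big)$.*

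**COROLLARY 2.9.** *In the setting of Theorem 2.8, naive terminal wealth tends to zero in probability if and only if $w(p)>p$ for some $p$. The equilibrium values $V(Y_0)$ tend to the fair-lottery value $v^*$ if and only if $w$ is not concave. The identity is the only distortion for which neither happens.*

### 2.3. The Role of the Assumptions

The positive risk premium is needed for ruin. If $\theta=0$ in the Black–Scholes model with finitely many dates, a naive investor may always schedule her best lottery for the last period. She then plays it only once. Any $\theta>0$ makes the optimal plan monotone in $\xi$, so that the lottery starts immediately.

In a tree, a monotone payoff can still ignore the first step. An example is a digital option on the number of up moves among the last $m-1$ steps. This is why our general argument uses two steps per period. For smooth RDEU, Theorem 2.6 removes this restriction.

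## 3. APPLICATIONS

### 3.1. Cumulative Prospect Theory

For a reference point $z_0\ge0$, consider

$$V(f)=\int_{z_0}^\infty w_+(P[f>z])\,dU(z)-\int_0^{z_0}w_-(P[f\le z])\,dU(z).$$

Let $U$ be continuous and strictly increasing, let $w_\pm$ be increasing homeomorphisms of $[0,1]$, and let $U,w_+$ satisfy (2.3). No concavity is required.

Choose $\beta\in(\gamma/\alpha,1)$. A bound on $E[f^\beta]$ gives $w_+(P[f>z])\le Cz^{-\alpha\beta}$, which is $dU$-integrable at infinity. Dominated convergence gives Assumption 2.1(i), and strict monotonicity gives (ii).

**COROLLARY 3.1.** *Suppose also that $U$ has a finite positive derivative on $(0,\infty)\setminus\{z_0\}$, that $w_+(p)>p$ for some $p$, and that $w_-(p)<p$ for some $p$. Then $\mathcal N\subset\{0,z_0\}$. If moreover $U$ has finite positive one-sided derivatives at $z_0$ and $w_+(p)/p\to\infty$ as $p\downarrow0$, then $\mathcal N=\{0\}$.*

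*Proof.* We use small binary gambles, as in Ebert and Strack (2015). Add $\varepsilon(1-p)$ to $x$ with probability $p$, and subtract $\varepsilon p$ otherwise. The right derivative of the value at $\varepsilon=0$ is

$$\begin{cases}U'(x)(w_+(p)-p),&x>z_0,\\ U'(x)(1-p-w_-(1-p)),&0<x<z_0,\\ U'_+(x)(1-p)w_+(p)-U'_-(x)\,p\,w_-(1-p),&x=z_0>0.\end{cases}$$

Under the respective hypotheses, each expression is positive for some $p$. □

Thus, in the setting of Theorem 2.5(c), this investor almost surely ends either bankrupt or exactly at her reference point, however rich she starts. The hypotheses on $w_\pm$ hold for the inverse-S distortions of Tversky and Kahneman (1992), provided that $U$ grows slowly enough for (2.3).

### 3.2. Misspecification of the Drift

The interval in Theorem 2.6 has consequences even when optimal plans are unique. Take smooth preferences with power utility, fix $n$, and replace $\theta$ in step $i$ by $\theta+\delta^i$.

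For small $\delta>0$, all paths in each remaining tree have different prices. Among paths with equally many up moves, those starting upward are cheaper. The argument of Lemma 5.1 then gives a unique optimal plan. As $\delta\downarrow0$, it converges to an optimal plan of the unperturbed tree. This plan has largest exposure, by Step 1 in Section 5.2. The perturbation $\theta-\delta^i$ selects the smallest exposure.

Choosing $\delta=\delta_n$ sufficiently small therefore produces both exponents in Theorem 2.7(b) with unique naive strategies. The drift perturbations may vanish faster than any prescribed rate.

### 3.3. An Explicit Illustration

Take power utility and $w(p)=\Phi(\Phi^{-1}(p)+a)$ with $a>0$. The plan in (2.5) is lognormal, and

$$\kappa(b,x)=\frac{(a+b)x}{1-\gamma},\qquad\rho(b,x)=\frac{ax}{1-\gamma}.$$

At horizon $\tau$, the limiting optimal stock proportions in trees are

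$$\frac{\theta+\lambda a/\sqrt\tau}{\sigma(1-\gamma)},\qquad\frac12\le\lambda\le\frac32.$$

The Black–Scholes proportion has $\lambda=1$. In that model, an investor who replans at $n$ equally spaced dates ends with wealth $n^{-a^2/(2(1-\gamma)^2)+o(1)}$, in probability.

## 4. RUIN OF THE NAIVE INVESTOR

We show that, near the horizon and away from $\mathcal N$, period $k$ moves wealth by at least a constant times $\sqrt{\Delta_k/\tau_k}$ with probability bounded below. A nonnegative martingale cannot sustain this, because $\sum_k\Delta_k/\tau_k$ diverges. Assumption 2.1 holds throughout this section.

### 4.1. Optimal Plans at Short Horizons

Call $f$ *monotone* if it has a version with $f(\omega)\le f(\omega')$ whenever $\xi(\omega)<\xi(\omega')$. The next lemma uses the rearrangement principle of Dybvig (1988) and the compactness argument of Reichlin (2016, Section 4).

**LEMMA 4.1.** *(a) Optimal plans exist. Each is monotone and has price $x$.*

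*(b) Let $f_j$ be optimal plans with $\tau_j\to0$, $m_j\to\infty$ and $x_j\to x>0$. Their $P$-laws and $Q$-laws are tight and have the same limit points. Each limit point is a best fair lottery at $x$.*

*Proof.* (a) A payoff that is not monotone has a strictly cheaper rearrangement. In a tree, exchange its values on two paths. In the Black–Scholes model, use the equality case of the Hardy–Littlewood inequality, noting that $\varphi$ has a continuous law. By Assumption 2.1(ii), optimal plans are therefore monotone and exhaust the budget.

A maximizing sequence of monotone payoffs has an almost surely convergent subsequence, by Helly's theorem or finite-dimensional compactness. Fatou's lemma, (2.2) and Assumption 2.1(i) show that its limit is optimal.

(b) The $Q$-laws have means $x_j$, and $E|\varphi_j-1|\to0$. This gives tightness and equality of the limit points, which have mean at most $x$.

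Let $g$ be the quantile function of a bounded lottery with mean less than $x$. The payoffs $g(\Phi(\xi_j))$ converge in law to that lottery and are eventually affordable. By continuity, every limit point is at least as good as this lottery. Truncation and rescaling extend the comparison to all fair lotteries. □

The compactness argument in (a), together with rescaling, also shows that the optimal plans form a compact-valued upper hemicontinuous correspondence of $x$ in $L^0$. Hence the measurable selections in Definition 2.3 exist.

### 4.2. The Risk Taken in One Period

**LEMMA 4.2.** *For each $\eta\in(0,1/2)$, there are $c>0$ and $m_0$ with the following property. Consider a remaining market with $m\ge m_0$ and a first period of length $\Delta$, containing at least two steps in the tree case. Let $f$ be monotone with price $x$, and suppose that*

$$\operatorname{Leb}\{z:\eta\le Q[f>z]\le1-\eta\}\ge\eta. \tag{4.1}$$

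*Then its price $X'$ at the end of the period satisfies*

$$Q\big[|X'-x|\ge c\sqrt{\Delta/\tau}\big]\ge c. \tag{4.2}$$

*Proof.* We construct first-period events $F_+,F_-$, each of $Q$-probability at least $c$. For every level set $A=\{f>z\}$, the conditional price of $1_A$ on $F_+$ will be at least that on $F_-$. The difference will be at least $c\sqrt{\Delta/\tau}$ whenever $\eta\le Q[A]\le1-\eta$.

Integration over $z$ then separates the values of $X'$ on the two events by $c\eta\sqrt{\Delta/\tau}$. On one of them, $X'$ is at least half this distance from $x$. This proves (4.2).

*Black–Scholes model.* Put $u=\Delta/\tau$. We can write $A=\{\sqrt u\,\zeta+\sqrt{1-u}\,\zeta'>a\}$, where $\zeta,\zeta'$ are independent standard normals under $Q$ and $\zeta$ belongs to the first period. For the relevant level sets, $|a|\le a_\eta:=\Phi^{-1}(1-\eta)$.

Take $L=2(a_\eta+1)$ and $F_\pm=\{\pm\zeta\ge L\}$. The difference of conditional prices is at least

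$$Q\big[|\sqrt{1-u}\,\zeta'-a|<L\sqrt u\big].$$

For $u\ge1/2$, this is at least $Q[|\zeta'|<1]$. For $u<1/2$, the density of $\sqrt{1-u}\,\zeta'$ is bounded below on $[-a_\eta-1,a_\eta+1]$. This gives the bound $c\sqrt u$.

*Trees.* Let the period have $h\ge2$ steps. Write the number of up moves as $J=J_1+J_2$, where $J_1$ belongs to the first period. For a relevant level set, there is $j$ with $\{J>j\}\subset A\subset\{J\ge j\}$. Chebyshev's inequality gives $|j-mq|\le C_\eta\sqrt m$.

Take $L=2(C_\eta+1)$ and

$$i_+=h\wedge\lceil hq+L\sqrt h\rceil,\qquad i_-=0\vee\lfloor hq-L\sqrt h\rfloor.$$

The events $F_+=\{J_1\ge i_+\}$ and $F_-=\{J_1\le i_-\}$ have probabilities bounded below. This follows from the Berry–Esseen theorem for large $h$, and from the bound $4^{-h}$ for the other $h$. The difference of conditional prices is at least

$$Q[j-i_+<J_2<j-i_-]. \tag{4.3}$$

We have $i_+-i_-\ge\min\{h,L\sqrt h\}\ge\max\{2,\sqrt h\}$. The interval in (4.3) therefore contains at least $\sqrt h/2$ integers, all within $C\sqrt m$ of $E_Q[J_2]$.

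If $h\le m/2$ and $m$ is large, each of these integers has probability at least $c/\sqrt m$, by the local de Moivre–Laplace theorem. If $h>m/2$ and $m$ is large, the interval contains all points at distance less than $\sqrt m$ from $E_Q[J_2]$. It then has probability at least $3/4$. In both cases, (4.3) is at least $c\sqrt{h/m}$. □

### 4.3. Putting Everything Together

*Proof of Theorem 2.5.* (a) There is $\eta>0$ such that (4.1) holds for every optimal plan with $x\in B$, $\tau\le\eta$ and $m\ge1/\eta$. Otherwise, Lemma 4.1(b) would give a degenerate best fair lottery at some $x\in B$, contrary to $x\notin\mathcal N$. After decreasing $\eta$, Lemma 4.2 gives (4.2) for these plans, except in one-step periods.

For one-step periods, the preferences are smooth and we use Theorem 2.6, whose proof is independent of the present one. For $x\in B$, the best fair lottery is nonconstant, so $\kappa(0,x)>0$. By Theorem 2.6 and compactness of $B$, every optimal exposure $\kappa_f$ is at least some $c>0$ when $\tau$ is small and $m$ is large. Since

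$$X'-x=\kappa_f\,\frac{\epsilon_1-(2q-1)}{\sqrt m}, \tag{4.4}$$

we again obtain (4.2).

The function $e^{-y}-1+y$ is at least $\min\{y^2,1\}/3$, and $(X_k)$ is a $Q$-martingale. Thus, at all dates with $\tau_k\le\eta$ and at least $1/\eta$ remaining steps,

$$E_Q[e^{-X_{k+1}}\mid\mathcal F_{t_k}]-e^{-X_k}\ge c\,\frac{\Delta_k}{\tau_k}1_{\{X_k\in B\}}.$$

The left side is nonnegative at every date, and its expectations sum to at most one. The excluded dates contribute at most $(T+1)/\eta$ to $\sum_k\Delta_k/\tau_k$. This proves (2.4).

(b) If the mesh is $\delta$, then

$$\sum_k\frac{\Delta_k}{\tau_k}\ge\int_0^T\frac{dt}{T-t+\delta}=\log(1+T/\delta).$$

Take $B=[\varepsilon,1/\varepsilon]$. Wealth either stays in $B$, exceeds $1/\varepsilon$, or falls below $\varepsilon$. By (2.4) and the maximal inequality for nonnegative martingales,

$$Q[X_T>\sqrt\varepsilon]\le\frac{C_B}{\log(1+T/\delta)}+x_0\varepsilon+\sqrt\varepsilon.$$

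Let $\delta\to0$ and then $\varepsilon\to0$.

(c) Since $\prod_k(1-\Delta_k/\tau_k)=0$ and every factor is positive, $\sum_k\Delta_k/\tau_k=\infty$. By (2.4), the probability that $X_k$ eventually stays in a given compact subset of $(0,\infty)\setminus\mathcal N$ is zero. The interiors of countably many such sets cover this open set. □

## 5. INSTABILITY OF OPTIMAL STRATEGIES FOR RDEU

Assumption 2.2 holds throughout this section.

### 5.1. The Optimal Quantile Function

A *ranking* of a tree lists its $2^m$ paths in nonincreasing order of the number $J$ of up moves. Identify the $i$th path with the *cell* $((i-1)2^{-m},i2^{-m}]$. A *node* is the union of the cells with a given value of $J$.

For a grid point $s=i2^{-m}$, let $A_s$ consist of the first $i$ paths. Put $r_m(s)=Q[A_s]$ and $w_m(s)=w(s)$, and interpolate both functions linearly. The function $r_m$ is convex, affine on each node, and independent of the ranking. Set $\psi_m=w_m\circ r_m^{-1}$, and define $\ell_m,\nu_m,G_m$ as in (2.5).

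The envelope formula in the next lemma is due to Xia and Zhou (2016); see also Xu (2016).

**LEMMA 5.1.** *The optimal decreasing quantile function is unique. It is $G_m$ in a tree, and $G$ in the Black–Scholes model or, for $b=0$, among fair lotteries. The optimal plans in a tree are obtained by assigning $G_m$ according to any ranking.*

*If $m\to\infty$, $\theta\sqrt\tau\to b$ and wealth tends to $x>0$, then $\hat\psi_m\to\hat\psi$ uniformly, $\nu_m\to\nu$, and $G_m\to G$ at continuity points of $G$. Moreover, for some $p_0<1$,*

$$G_m(s)\le Cr_m(s)^{-p_0}. \tag{5.1}$$

*The same conclusions hold for (2.5) along convergent parameters $(b,x)$ with limiting wealth $x>0$.*

*Proof.* Fix $\alpha'\in(\gamma,\alpha)$. By (2.2) and (2.3), we have $\psi(u)\le Cu^{\alpha'}$ uniformly over the models. Concavity gives $\hat\psi'(u)\le Cu^{\alpha'-1}$. Also, $\hat\psi'>0$ on $(0,1)$, because $\psi$ attains its maximum only at one.

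Since $U'(z)\le U(z)/z$, we have $I(y)\le C(1+e^{y/(1-\gamma)})$. For bounded multipliers, this proves (5.1) with $p_0=(1-\alpha')/(1-\gamma)$. The budget in (2.5) is therefore continuous and strictly increasing in $\nu$, with range $(0,\infty)$.

For any decreasing quantile function $\tilde G$, the layer-cake formula and $\psi\le\hat\psi$ give

$$\int U(\tilde G)\,dw\le\int U(\tilde G)e^\ell\,dr. \tag{5.2}$$

Equality holds for $G$, since $G\circ r^{-1}$ is constant on each component of $\{\psi<\hat\psi\}$. Moreover, $G(s)$ uniquely maximizes $U(z)e^{\ell(s)}-e^{-\nu}z$. This proves optimality and uniqueness. The argument also applies in a tree, where $G_m$ is constant on cells. Lemma 4.1(a) then identifies the optimal plans.

Under $P$, the variable $\xi$ converges to $N(0,1)$, and under $Q$ to $N(-b,1)$. Hence $r_m,\psi_m,\hat\psi_m$ converge uniformly. By concavity, $\ell_m(s_m)\to\ell(s)$ whenever $s_m\to s$ and $\ell$ is continuous at $s$. Dominated convergence gives convergence of the budget for each fixed multiplier, and so $\nu_m\to\nu$. The argument for convergent $(b,x)$ is identical. □

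### 5.2. The Interval of Exposures

*Proof of Theorem 2.6.* **Step 1: Dependence on the ranking.** Decomposing an optimal plan into the indicators of the sets $A_s$ gives its exposure as

$$\int_{(0,1)}D_m(s)\,(-dG_m(s)),\qquad D_m(s)=\frac{\sqrt m}{2}\big(Q[A_s\mid\epsilon_1=1]-Q[A_s\mid\epsilon_1=-1]\big). \tag{5.3}$$

Let $\pi_i$ be the $Q$-probability of $i$ up moves in $m-1$ steps. Suppose that $s$ lies in the node $J=j$. Let $a$ be the fraction of this node's upward-starting paths that lie in $A_s$, and let $a'$ be the corresponding fraction of its downward-starting paths. Then

$$D_m(s)=\tfrac12\sqrt m\,(\pi_j+a\pi_{j-1}-a'\pi_j). \tag{5.4}$$

The relative position of $s$ in the node is $y=aj/m+a'(1-j/m)$. Listing upward-starting paths first maximizes (5.4) simultaneously for all $s$. Listing them last minimizes it. Denote these extremes by $D_m^\pm$.

Define the tent function $\chi_m(s)=2\min\{y,1-y\}$ on each node. Uniformly for $s$ in compact subsets of $(0,1)$, we have $j/m\to1/2$, and both $\sqrt m\,\pi_j/2$ and $\sqrt m\,\pi_{j-1}/2$ tend to $H(s)$. Consequently,

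$$D_m^\pm(s)=H(s)(1\pm\chi_m(s))+o(1). \tag{5.5}$$

**Step 2: The tails.** Fix $p\in(p_0,1)$. We have $\operatorname{Cov}_Q(1_{\{J>j\}},J)=mq(1-q)\pi_j$, and every moment of $(J-mq)/\sqrt m$ is bounded. Hölder's inequality gives

$$\sqrt m\,\pi_j\le C\min\{Q[J>j],Q[J\le j]\}^p.$$

Furthermore, $r_m(s)\ge Q[J>j]+qa\pi_{j-1}$ and $\pi_j\le4Q[J>j]$. Hence $aQ[J\ge j]\le5r_m(s)$. Using $a\le a^p$ in (5.4), we obtain

$$0\le D_m(s)\le C\min\{r_m(s),\,1-r_m(s)+m^{-1/2}\}^p.$$

By (5.1) and Fubini's theorem, the part of (5.3) outside $[\varepsilon,1-\varepsilon]$ is at most

$$Cr_m(\varepsilon)^{p-p_0}+C\big(1-r_m(1-\varepsilon)+m^{-1/2}\big)^p.$$

This vanishes as $m\to\infty$ and then $\varepsilon\to0$, uniformly over rankings. We may therefore work on a compact interval whose endpoints are continuity points of $G$. There, $-dG_m$ converges weakly to $-dG$.

**Step 3: Variation inside nodes.** Let $\lambda_m$ be the restriction of $-dG_m$ to grid points interior to nodes. Spread each of its atoms uniformly over the cell to its left, and call the resulting density $e_m$. We claim that

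$$e_m\to e\quad\text{in }L^1_{\rm loc}(0,1). \tag{5.6}$$

The function $\ell_m$ can jump only at contact points, where $\hat\psi_m=\psi_m$. At such a point, its downward jump is at most the downward jump of the log-slope of $\psi_m$. Inside a node, $r_m$ is affine, so the latter jump is

$$2^{-m}\big(-w''(s)/w'(s)+o(1)\big), \tag{5.7}$$

locally uniformly. The two jumps are equal if $\hat\psi_m=\psi_m$ nearby.

It follows that $e_m$ is locally uniformly bounded and tends to zero where $w''\ge0$. It also tends to zero outside $\Gamma$, since uniform convergence excludes nearby contact points for large $m$.

Now let $s\in\Gamma$ with $w''(s)<0$. Then $\psi$ is strictly concave near $r(s)$. If $r(s)$ is interior to an affine piece of $\hat\psi$, it is an isolated contact point. Discarding countably many $s$, we may thus assume that $r(s)$ belongs to no closed nondegenerate affine piece, and that $\ell$ is continuous at $s$.

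For large $m$, the function $\psi_m$ is concave on a fixed neighborhood of $r(s)$. Within it, choose one closed interval strictly on each side of $r(s)$ on which $\hat\psi$ is not affine. For large $m$, the envelope $\hat\psi_m$ is not affine on either interval, so each contains a contact point. Between these points, concavity gives $\hat\psi_m=\psi_m$.

Thus (5.7) is the actual jump of $\ell_m$ at interior grid points near $s$. We have $I'=(-U'/U'')\circ I$, and the cells ending at node boundaries have total length at most $(m+1)2^{-m}$. Bounded convergence proves (5.6).

**Step 4: The limit.** The function $\chi_m$ vanishes at node boundaries and has mean $1/2$ on each node. Node lengths tend to zero. On compact subsets of $(0,1)$, the oscillation of $\chi_m$ on a cell also tends to zero. By (5.6), on each compact interval,

$$\int H\chi_m\,(-dG_m)=\int H\chi_m\,d\lambda_m\longrightarrow\frac12\int He\,ds.$$

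Together with (5.5) and Step 2, this shows that the extreme exposures tend to $\kappa\pm\rho/2$. These quantities are finite, and $\lambda_m\le-dG_m$ gives $\rho\le\kappa$.

For $s_0\in[0,1]$, use the maximizing ranking in nodes to the left of $s_0$ and the minimizing ranking elsewhere. The exposure tends to

$$\kappa+\frac12\int_0^{s_0}He\,ds-\frac12\int_{s_0}^1He\,ds.$$

These values fill the interval, which proves Hausdorff convergence.

At a node boundary, the log-slope of $r_m$ jumps by $\log((1-q)/q)=O(\sqrt{\tau/m})$. A compact subset of $(0,1)$ meets $O(\sqrt m)$ nodes. The mass of $-dG_m-\lambda_m$ there is therefore $O(\sqrt\tau)+o(1)$. This proves $\rho(0,x)=\kappa(0,x)$.

For convex $w$, we have $e=0$. Finally, suppose that $b>0$ and $w''<0$ near zero. Then $\psi$ is concave near zero and $\psi(u)/u\to\infty$. Contact points therefore accumulate at zero, and the interval between two sufficiently small ones consists of contact points. Hence $\rho>0$. □

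### 5.3. The Rate of Ruin

We use the operator $\mathcal O_ag(z)=E[g(az+\sqrt{1-a^2}\,\zeta)]$, where $\zeta$ is standard normal. It multiplies the Hermite polynomial of degree $d$ by $a^d$. Nelson's (1973) theorem states that, for Gaussian measure and $1<p\le p'<\infty$,

$$\|\mathcal O_ag\|_{p'}\le\|g\|_p\qquad\text{if }a^2\le(p-1)/(p'-1).$$

*Proof of Theorem 2.7.* Work under $Q$. By homogeneity, $X_T=x_0\prod_{j=1}^nR_{(j)}$, where $R_{(j)}$ is the return when $j$ periods remain. These returns are independent.

In the Black–Scholes model, the optimal unit-wealth plan is a function $g_b$ of a standard normal variable. Its first Hermite coefficient is $\kappa(b,1)$. By Lemma 5.1, the functions $g_b$, $0\le b\le\theta\sqrt T$, are bounded in some $L^p$ with $p>1$ and depend continuously on $b$ in $L^1$.

We have $R_{(j)}=\mathcal O_{1/\sqrt j}\,g_b(\zeta_j)$, with $b=\theta\sqrt{jT/n}$ and independent standard normals $\zeta_j$. For a fixed small $a_0$, Nelson's theorem bounds $\mathcal O_{a_0}g_b$ in $L^2$. A second application, from $L^2$ to $L^4$, bounds the Hermite terms of degree at least two. For $j$ above a fixed threshold, this gives

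$$R_{(j)}=1+\kappa_{n,j}\zeta_j/\sqrt j+\mathcal E_j,\qquad E_Q[\mathcal E_j]=0,\quad\|\mathcal E_j\|_4\le C/j, \tag{5.8}$$

where $\kappa_{n,j}=\kappa(b,1)$.

In a tree, (4.4) gives (5.8) with $\mathcal E_j=0$. Here $\kappa_{n,j}$ is the selected exposure, and the $\zeta_j$ are bounded and centered, with variance tending to one.

In both cases, $\kappa_{n,j}$ is bounded for large $j$. It tends to $\lambda\kappa_0$ as $j\to\infty$ and $j/n\to0$. In the Black–Scholes model, $\lambda=1$. For the two rules in the tree, Theorem 2.6 gives $\lambda=1/2$ and $\lambda=3/2$.

By (5.8), the probability that $|R_{(j)}-1|>1/2$ for some $j\ge M$ is at most $C/M$. Off this event, expand the logarithm to second order. The cubic and cross terms have total $L^1$-norm $O(M^{-1/2})$. The sums of the $\mathcal E_j$ and of the centered quadratic terms have variance $O(1/M)$. Thus

$$\sum_{j=M}^n\log R_{(j)}=\sum_{j=M}^n\frac{\kappa_{n,j}\zeta_j}{\sqrt j}-\sum_{j=M}^n\frac{\kappa_{n,j}^2\operatorname{Var}_Q(\zeta_j)}{2j}+o_Q(1) \tag{5.9}$$

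as $M\to\infty$, uniformly in $n$. The first sum on the right has variance $O(\log n)$. For fixed large $M$, the second is asymptotic to $\frac12\lambda^2\kappa_0^2\log n$.

For each fixed $j$, the variables $\log R_{(j)}$ are tight. In the Black–Scholes model, $R_{(j)}$ converges in law to $\mathcal O_{1/\sqrt j}\,g_0(\zeta)>0$. In a tree, the slopes of $\psi_j$ are bounded above and away from zero uniformly in $q$, and hence so is the unit-wealth plan. This proves all three exponents.

For fixed $t<T$, take $M\sim n(T-t)/T$ in (5.9). In the Black–Scholes model, the two sums converge to the Itô and Riemann integrals defining the log-return of the stated strategy. □

## 6. NONPARTICIPATION OF THE SOPHISTICATED INVESTOR

We now take power utility in the Black–Scholes model. If $w$ is not concave, $Y^*$ has an atom. We show that spreading this atom over a logarithmic width $h$ costs at least $ch$ in value. This is a form of first-order risk aversion in the sense of Segal and Spivak (1990). Over a time interval of length $\delta$, trading that creates only this much spread earns at most $Ch\sqrt\delta$. For small $\delta$, the cost dominates.

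### 6.1. Existence and Positivity

**LEMMA 6.1.** *Scale-invariant equilibria exist. In each of them, $E_Q[R_k]=1$, $R_k>0$ almost surely, and $V(Y_k)\ge V(Y_{k+1})$.*

*Proof.* Proceed backward. Suppose that $Y=Y_{k+1}$ is positive and has a finite $\beta$th moment. The functional $R\mapsto V(RY)$ satisfies Assumption 2.1. Lemma 4.1(a) gives a maximizer and shows that every maximizer $R$ has price one. Comparison with the constant return one gives the inequality.

Suppose that $p=P[R=0]>0$. Choose $y>0$ with $P[Y>y]\ge1/2$. For $0<z<\varepsilon y$,

$$P[(R+\varepsilon)Y>z]\ge P[RY>z]+p/2.$$

Since $w$ is continuous and strictly increasing, $V((R+\varepsilon)Y)\ge V(RY)+c\varepsilon^\gamma$. But optimality and homogeneity bound the left side by $(1+\varepsilon)^\gamma V(RY)$. This is impossible for small $\varepsilon$. □

### 6.2. A Concentrated Return Earns Little Premium

We use Esseen's (1968) concentration inequality. Let $L_k$ be independent real random variables, and let $\tilde L_k$ be the difference of two independent copies of $L_k$. With an absolute constant $A$, for every $h>0$,

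$$\sup_aP\Big[a\le\sum_kL_k\le a+h\Big]\le A\Big(\sum_kE[(\tilde L_k/h)^2\wedge1]\Big)^{-1/2}. \tag{6.1}$$

**LEMMA 6.2.** *Let $Z^n$ be a product of positive returns over consecutive periods of total length at most $\delta$. Suppose that the mesh tends to zero and $Z^n\Rightarrow Z$. If $0<h\le1$ and*

$$\sup_aP[a\le\log Z^n\le a+h]\ge\varepsilon_0>0$$

*for all large $n$, then $E[Z]\le\exp(C_1h\sqrt\delta)$. The constant $C_1$ depends only on $\varepsilon_0,\theta,T$.*

*Proof.* Let $\mu_k$ be a $P$-median of the return $R_k$, and put $L_k=\log(R_k/\mu_k)$. The symmetrization inequality $P[|L_k|\ge u]\le2P[|\tilde L_k|\ge u]$ and (6.1) give

$$\sum_kE[(L_k/h)^2\wedge1]\le C_0:=2A^2/\varepsilon_0^2. \tag{6.2}$$

Let $\varphi_k$ be the pricing density of period $k$. It is lognormal, with $E[(\varphi_k-1)^2]\le C\Delta_k$ and $E[(\varphi_k-1)^4]\le C\Delta_k^2$. For large $n$, we have $Q[R_k\ge\mu_k]\ge1/3$, and hence $\mu_k\le3$.

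Fix $M\ge3$. The budget constraint gives

$$E[R_k\wedge M]-1\le E[(R_k\wedge M-\mu_k)(1-\varphi_k)].$$

On $\{|L_k|\le h\}$, we have $|R_k\wedge M-\mu_k|\le6|L_k|$. By Cauchy–Schwarz and (6.2), these events contribute at most $C_1h\sqrt\delta$ to the sum over $k$. For any $\eta>0$, their complements contribute at most

$$M\sum_k\big(\eta P[|L_k|>h]+\eta^{-3}E[(\varphi_k-1)^4]\big)\le M\eta C_0+o(1).$$

Use independence and $u\le e^{u-1}$, and then let $\eta\downarrow0$. This yields

$$\limsup_nE\Big[\prod_k(R_k\wedge M)\Big]\le e^{C_1h\sqrt\delta}. \tag{6.3}$$

To remove the truncation, take $M=\varepsilon^{-3}$. The partial products form a nonnegative $Q$-supermartingale starting at one. If some $R_k>M$, then a partial product exceeds $1/\varepsilon$ or falls below $\varepsilon^2$. The maximal inequality therefore gives

$$Q[Z^n>\varepsilon,\ \max_kR_k>M]\le2\varepsilon.$$

By (2.2) and (6.3), for every $L>0$,

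$$E[Z\wedge L]\le\varepsilon+CL\sqrt\varepsilon+e^{C_1h\sqrt\delta}.$$

Let $\varepsilon\downarrow0$ and then $L\uparrow\infty$. □

### 6.3. Putting Everything Together

*Proof of Theorem 2.8.* Existence is Lemma 6.1. By Lemmas 4.1(b) and 5.1, we have $R_{K-1}\Rightarrow Y^*$. All products of returns have bounded $\beta$th moments by (2.2). Their laws are therefore tight, and their values converge whenever their laws do.

(a) **Step 1: The cost of spreading the atom.** Let $\hat w$ be the concave envelope of $w$. Choose $s_1<s_2$ inside a component of $\{\hat w>w\}$, and put $d=\min_{[s_1,s_2]}(\hat w-w)>0$. On this component, the decreasing quantile function of $Y^*$ equals a constant $y^*>0$.

Let $\hat V$ be the RDEU functional with distortion $\hat w$. The proof of Lemma 5.1 with $b=0$, together with homogeneity, gives $\hat V(Y)\le v^*E[Y]^\gamma$.

Suppose that the decreasing quantile function $G_Y$ of $Y$ satisfies $G_Y(s_2)\ge y^*/2$. Put $h(Y)=\log(G_Y(s_1)/G_Y(s_2))$. For $z$ strictly between these two quantiles, $P[Y>z]\in[s_1,s_2]$. Integrating $\hat w-w$ over these values of $z$ gives

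$$V(Y)+c_1h(Y)\le\hat V(Y)\le v^*E[Y]^\gamma,\qquad c_1=d\gamma(y^*/2)^\gamma. \tag{6.4}$$

**Step 2: Short blocks stay close to $Y^*$.** Let $\mathcal Z_\delta$ consist of the weak limits $Z$ of nonnegative claims with price at most one and horizon at most $\delta$ that satisfy $V(ZY^*)\ge v^*$. Here $Z$ and $Y^*$ are taken independent.

Their $\beta$th moments are uniformly bounded, and (2.1) gives $E[Z\wedge L]\le1+CL\sqrt\delta$. If $\delta_j\to0$ and $Z_j\in\mathcal Z_{\delta_j}$, every limit point of $Z_jY^*$ thus has mean at most one and value at least $v^*$. Uniqueness of the best fair lottery gives $Z_jY^*\Rightarrow Y^*$. Hence, for all sufficiently small $\delta$,

$$G_{ZY^*}(s_2)\ge y^*/2\quad\text{and}\quad h(ZY^*)<1\qquad\text{for every }Z\in\mathcal Z_\delta.$$

Let $C_1$ be the constant of Lemma 6.2 for $\varepsilon_0=(s_2-s_1)/2$. Fix such a $\delta$, also satisfying $C_1\sqrt\delta\le1$ and $2v^*C_1\sqrt\delta<c_1$.

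**Step 3: Backward induction over blocks.** In the $n$th equilibrium, write $Y^n(t)=Y_k$, where $k\le K-1$ is the largest index with $t_k\le t$. We know that $Y^n(T)\Rightarrow Y^*$.

Suppose that $Y^n(t)\Rightarrow Y^*$, and put $t'=\max\{t-\delta/2,0\}$. Then $Y^n(t')=Z^nY^n(t)$ with independent factors. For large $n$, the factor $Z^n$ covers a block of length at most $\delta$.

Take a subsequence with $Z^n\Rightarrow Z$. By Lemma 6.1, $V(ZY^*)\ge v^*$, so $Z\in\mathcal Z_\delta$. Put $h=h(ZY^*)<1$. Some closed interval of length $h$ contains $\log(ZY^*)$ with probability at least $s_2-s_1$.

Fix $h'\in(h,1)$. By the portmanteau theorem, for large $n$ an interval of length $h'$ contains $\log Y^n(t')$ with probability at least $\varepsilon_0$. Conditioning on $Y^n(t)$ gives the same lower bound for the concentration function of $\log Z^n$. Apply Lemma 6.2 and let $h'\downarrow h$. We obtain $E[Z]\le e^{C_1h\sqrt\delta}$.

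Since $E[Y^*]=1$, inequality (6.4) now gives

$$v^*+c_1h\le v^*e^{\gamma C_1h\sqrt\delta}\le v^*+2v^*C_1h\sqrt\delta.$$

The choice of $\delta$ forces $h=0$, and hence $E[Z]\le1$. Thus $ZY^*$ is a best fair lottery and has the law of $Y^*$. The subsequence was arbitrary, so $Y^n(t')\Rightarrow Y^*$. Finitely many repetitions give $Y_0\Rightarrow Y^*$ and $V(Y_0)\to v^*$.

**Step 4: Wealth before the last decision.** Every limit point $Z$ of $R_0\cdots R_{K-2}$ satisfies $ZY^*\overset d=Y^*$. Taking moments of orders $1$ and $1/2$ gives $E[Z]=E[\sqrt Z]=1$, so $Z=1$. These products have $Q$-mean one and therefore converge to one in $L^1(Q)$. Doob's inequality gives uniform convergence of wealth on $[0,t_{K-1}]$ in probability.

(b) For concave $w$ and independent positive $R,Y$, Jensen's inequality gives

$$V(RY)\ge E\int_0^\infty w(P[RY>z\mid R])\,dz^\gamma=E[R^\gamma]V(Y).$$

In period $k$, the Merton return has $E[R^\gamma]=\exp(\gamma\theta^2\Delta_k/(2(1-\gamma)))$. Compare $R_k$ with this return for $k\le K-2$, multiply the resulting inequalities, and use $V(R_{K-1})\to v^*$. □

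*Proof of Corollary 2.9.* If $w(p)>p$ for some $p$, the computation in Corollary 3.1 gives $\mathcal N=\{0\}$. Theorem 2.5 then gives ruin.

Conversely, suppose that $w(p)\le p$ for all $p$. Since $r^{-1}$ is concave, $\hat\psi\le r^{-1}$, with equality at the endpoints. By the Hardy–Littlewood–Pólya theorem, $\Xi=\hat\psi'$ on $(0,1)$ is dominated in convex order by $1/\varphi$ under $Q$.

The optimal unit-wealth plan has the $Q$-law of $\Xi^a/E[\Xi^a]$, where $a=1/(1-\gamma)$ and $E[\Xi^a]\ge1$. For an integer $l\ge a$, its variance is at most

$$E[(\Xi^a-1)^2]\le CE_Q[(\varphi^{-1}-1)^2+(\varphi^{-1}-1)^{2l}]\le C\tau.$$

The last bound follows by expanding the powers and using (2.1).

The naive return in period $k$ is obtained by applying $\mathcal O_{\sqrt{\Delta_k/\tau_k}}$ to this plan. Its $Q$-variance is therefore at most $C\Delta_k$. Independence gives $E_Q[X_T^2]\le x_0^2e^{CT}$. Since $E_Q[X_T]=x_0$, terminal wealth cannot tend to zero in probability.

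The second equivalence is Theorem 2.8. Finally, a concave distortion lies above the identity. If it also lies below the identity, the two are equal. □

## 7. CONCLUSION

Convergence of behavioral values and optimal payoff laws does not ensure convergence of the trades that implement them. Nor does it describe an investor who reconsiders her plan. For power utility and an inverse-S distortion that crosses the diagonal and satisfies (2.3), both Black–Scholes limits without commitment are degenerate. The naive investor loses everything, and in every scale-invariant equilibrium the sophisticated investor earns no risk premium.

We have not treated incomplete markets, leverage constraints, or one-step replanning in trees for general preferences. For sophisticated investors, general utility functions and equilibria that are not scale-invariant remain outside our results.
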